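# When Can Logically Constrained Multi-Agent Markov Decision Processes Be Solved? A Classification by Public Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a team of agents with private local states and public actions that must maximize a reward under probabilistic temporal constraints, with no bound on the horizon. Each local state is also measured by a public sensor. We determine exactly the sensors for which this problem can be solved to arbitrary accuracy when specifications are given by automata. For Boolean combinations of local specifications, it is solvable if and only if every local state has a reading that no other state produces. For joint specifications, it is solvable if and only if, in addition, at most one sensor is imperfect. In all other cases, no algorithm can distinguish an optimal satisfaction probability near one from one near zero. In particular, the joint problem is undecidable for two agents whose states are broadcast at every step over links with an arbitrarily small positive loss rate. The positive results cover all ω-regular specifications, including LTL and LTL$_f$. The negative results hold for a single deterministic finite automaton.

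## I. Introduction

Temporal requirements on a team of autonomous agents often come without a deadline. Kalagarla et al. [1] formulated reward maximization under such requirements for agents that keep their local states private and share their actions. They reduce the problem to a sequence of unconstrained partially observable Markov decision processes (POMDPs). Their guarantees assume a near-optimal POMDP solver and a horizon whose expectation is bounded over all policies. Without the bound on the horizon, no such solver exists in general [4]. We ask how much must be made public for the problem to become solvable.

Consider two robots in a warehouse. Each knows its own location, and their commands travel over a shared radio. A camera reports the location of each robot, but sometimes drops a frame. The requirement "robot 1 inspects a shelf between any two recharges" is *local*, because robot 1 can track its progress. The requirement "the robots meet an even number of times" is *joint*. Both kinds appear in [1], where local structure serves to shrink the policy space. We show that this structure also determines whether any algorithm exists.

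Call a sensor *revealing* if each state has a reading that identifies it, and *perfect* if every reading identifies the state. Call a specification *separable* if it is a Boolean combination of local ones. Our main theorem is summarized below.

| Public sensors | Separable specifications | Joint specifications |
|---|---|---|
| All revealing, at most one imperfect | solvable | solvable |
| All revealing, at least two imperfect | solvable | undecidable |
| Some sensor not revealing | undecidable | undecidable |

A good camera frame shows where the robots are, but not what they have done. Uncertainty about the specification can therefore last forever, and the robots can signal about it through their actions. This makes the positive results difficult, and it is also the source of the negative ones.

Our contributions are as follows. (i) We show that finite private memory suffices for separable ω-regular specifications. (ii) We prove an explicit convergence rate for value iteration on the resulting coordinator problem, and use it to solve the constrained problem. (iii) We show that one state that is never identified makes approximation undecidable. (iv) We show that two imperfect sensors make joint specifications undecidable. For this we build a finite automaton that forces the agents to exchange ever longer messages, and that uses the delay to hide random bits from the agent making the decisions.

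The automata in (iii) and (iv) count modulo two. They are expressible in LDL$_f$ [5], but not in LTL$_f$. The negative results thus apply to every method that accepts an arbitrary automaton, as the product construction of [1] does. We do not classify the sensors for LTL$_f$ alone.

## II. Related Work

The control-sharing model is due to Mahajan [2], and the reduction of a team to a coordinator is due to Nayyar, Mahajan and Teneketzis [3]. The policy reduction of [2], used in [1, Lemma 3], concerns criteria that depend on the distribution at each single time. We extend it to properties of infinite runs.

For a single agent, approximating reachability values is undecidable [4], [6]. Belly et al. [7] decide almost-sure parity objectives in strongly revealing POMDPs. Asadi et al. approximate parity values [8] and long-run average values [9] in that class. Revelation is not preserved by products with automata, and specifications that read the *observations* are undecidable there [7, Lemma 6.3]. Our specifications read states and actions.

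Fijalkow et al. [10] approximate reachability values of posterior-deterministic POMDPs, in which the state, action and observation determine the next state. They build on the analysis of multiple-environment MDPs [11]. Our coordinator is in general neither revealing nor posterior-deterministic. We borrow reliable actions from [8]. We borrow the distinction between informative and uninformative actions from [10], [11], and the removal of small probabilities from [10].

Distributed synthesis with incomparable information is undecidable [12], and finite-state verifiers become very powerful when given two isolated provers [13]. Those constructions keep the outputs of each process from the other. Here every action is public, and so is almost every state. Our reduction uses the Fourier bound on inner products familiar from Chor and Goldreich [14], and the use of parity to extract a random bit [15]. To our knowledge, no classification of this kind was known for teams.

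## III. Preliminaries

All sets in a model are finite, and all numerical data are rational. For a sequence $(x_t)$, $\mathrm{Inf}(x)$ denotes the set of values that it takes infinitely often.

### A. Multi-Agent Systems with Public Sensors

There are $N$ agents. At time $t$ the shared state is $S_t$, agent $i$ has local state $S^i_t$, and the joint action is $U_t=(U^1_t,\dots,U^N_t)$. The initial states are fixed. The system evolves by independent draws
$$S_{t+1}\sim P(S_t,U_t;\cdot),\qquad S^i_{t+1}\sim P^i(S^i_t,S_t,U_t;\cdot),\qquad O^i_{t+1}\sim Z^i(S^i_{t+1};\cdot).$$
The kernel $Z^i$ is the *public sensor* of agent $i$. The common information is
$$C_t=(S_{0:t},\,U_{0:t-1},\,O^{1:N}_{1:t}).$$
A *pure policy* chooses each $U^i_t$ as a function of $(C_t,S^i_{0:t})$. A *mixed policy* draws a pure policy using shared randomness. Sensors with a single reading give the information structure of [1].

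A reading $o$ is *exclusive* to a state $s$ if $s$ is the only state with $Z(s;o)>0$. A sensor is *revealing* if every state has an exclusive reading. It is *perfect* if no two states can produce the same reading, and *imperfect* otherwise. For example, a link that loses the state with probability $\eta\in(0,1)$ and otherwise delivers it is revealing and imperfect.

### B. Specifications

A *joint specification* is a deterministic Muller automaton that reads the letters $(S_t,S^{1:N}_t,U_t)$. Acceptance is a function of the set of automaton states visited infinitely often. These automata define all ω-regular properties.

A specification is *local* to agent $i$ if it reads only $(S_t,S^i_t,U_t)$. It is *separable* if it is given as a Boolean combination of local specifications. This includes the conjunctions of shared and local specifications in [1].

A *finite-trace specification* is given by a deterministic finite automaton (DFA). A run satisfies it if some agent eventually plays a distinguished action $\mathsf{stop}$, and the DFA accepts the run up to the first such time. This is a special ω-regular property. It covers LTL$_f$ with a horizon chosen by the team.

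### C. Probabilistic Automata

A *coin automaton* $\mathcal P$ has finitely many states, an initial state, accepting states, an alphabet $\Sigma$, and a transition function $Q\times\Sigma\times\{0,1\}\to Q$. It tosses one fair coin per letter. Its value $\mathrm{val}(\mathcal P)$ is the supremum of its acceptance probabilities over finite words.

**Fact 1** ([4], [6])**.** *Fix a rational $\epsilon\in(0,1/2)$. Given $\mathcal P$ with $\mathrm{val}(\mathcal P)>1-\epsilon$ or $\mathrm{val}(\mathcal P)\le\epsilon$, it is undecidable which case holds.*

The cited result allows rational transition probabilities, say with common denominator $d\ge2$. To pass to fair coins, add a letter whose coins are grouped into $\lceil\log_2d\rceil$-bit numbers, and retain the first number below $d$. An original letter consumes this number to select its transition, and rejects if there is none. Each number is retained with probability at most $1/d$, and this tends to $1/d$ as the new letter is repeated. The value is therefore unchanged.

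## IV. Problem Formulation and Solution Strategy

Let $\mathcal R_0,\dots,\mathcal R_J$ be criteria. Each is either the probability of a specification, or a discounted reward
$$(1-\beta)\,\mathbb E\sum_{t\ge0}\beta^t r(S_t,S^{1:N}_t,U_t),\qquad 0\le r\le1,\quad 0\le\beta<1.$$
We consider the problem
$$\sup_\mu\ \mathcal R_0(\mu)\quad\text{s.t.}\quad \mathcal R_j(\mu)\ge\rho_j,\quad j=1,\dots,J,\tag{P}$$
over mixed policies. Its optimal value is $\mathcal R^*$, with $\mathcal R^*=-\infty$ if it is infeasible.

An algorithm *solves* (P) if, given an instance and a rational $\epsilon>0$, it does one of the following:

- it reports correctly that (P) is infeasible;
- it returns a finite mixture $\bar\mu$ of computable pure policies with $\mathcal R_0(\bar\mu)\ge\mathcal R^*-\epsilon$ and $\mathcal R_j(\bar\mu)\ge\rho_j-\epsilon$ for all $j\ge1$.

**Theorem 1 (Classification).** *Fix $N\ge2$ and sensors $Z^1,\dots,Z^N$, and consider all instances with these sensors.*

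*(a) With separable specifications, (P) can be solved if and only if every sensor is revealing.*

*(b) With joint specifications, (P) can be solved if and only if every sensor is revealing and at most one is imperfect.*

*In the positive cases, one algorithm works for all such sensors. In the negative cases, for every rational $\epsilon\in(0,1/2)$, it is undecidable whether the optimal probability of a single finite-trace specification is above $1-\epsilon$ or below $\epsilon$, given that one of the two holds.*

A single-agent POMDP is the case in which agent 1 holds the state and has one action, while agent 2 acts and has a constant state. Our lower bound for (a) has this form. Hence (a) also classifies the sensors for the single-agent problem.

The appendices contain the proofs of all lemmas and theorems.

### A. Traceable POMDPs

A *traceable POMDP* $\mathcal N$ has states $X$, actions $A$, messages $Y$ and observations $O\supseteq Y$. When action $a$ is taken in state $x$, a message $y\sim p(\cdot|x,a)$ is drawn. The state becomes $f(x,a,y)$, and the controller observes $o\sim G(\cdot|y)$. We require
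$$G(y|y)>0\quad\text{and}\quad G(y'|y)=0\qquad\text{for all }y\in Y,\ y'\in Y\setminus\{y\}.\tag{1}$$
Thus each message is delivered intact, and recognizably so, with positive probability.

The product of $\mathcal N$ with a deterministic automaton that reads its states is again traceable. One appends the automaton state to $x$ and its update to $f$.

### B. The Coordinator Problem

Suppose that the sensors are revealing and the specifications are separable. Let $Q^i_t$ be the state of the product of all automata local to agent $i$ after $t$ letters. Every specification is then a function of $(\mathrm{Inf}(Q^i))_i$.

We give agent $i$ two sets of automaton states, $M^i_t$ and $\bar M^i_t$, both initially $\{Q^i_0\}$. They are driven by public *ticks*:
$$(M^i_{t+1},\bar M^i_{t+1})=\begin{cases}(\{Q^i_{t+1}\},\ M^i_t)&\text{if there is a tick at time }t,\\ (M^i_t\cup\{Q^i_{t+1}\},\ \bar M^i_t)&\text{otherwise.}\end{cases}$$
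Put $X^i_t=(S^i_t,Q^i_t,M^i_t,\bar M^i_t)$. The *coordinator POMDP* is defined as follows.

- Its state is $X_t=(S_t,X^{1:N}_t)$.
- An action consists of a tick decision and maps $\Gamma^i$ that prescribe $U^i_t=\Gamma^i(X^i_t)$.
- The message is $(U_t,S_{t+1},S^{1:N}_{t+1})$.
- The observation is $(U_t,S_{t+1},O^{1:N}_{t+1})$.

The state, action and message determine the next state. Choose one exclusive reading for each local state, and identify each message with the observation made of these readings. Then (1) holds, so the coordinator POMDP is traceable.

**Lemma 1 (Finite private memory).** *For every pure team policy, some randomized coordinator policy gives the same value to every criterion. Conversely, every pure coordinator policy can be executed as a pure team policy.*

## V. A Value Iteration Approach for Solving the Coordinator Problem

Let $\mathcal N$ be traceable with $n$ states, and let $\psi:2^X\to[0,1]$. For a belief $b$, put
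$$V(b)=\sup_\pi\ \mathbb E^\pi_b\,\psi(\mathrm{Inf}(X)).$$
Pure policies suffice in this supremum. Write $b^{a,o}$ for the Bayes update, and put
$$(\mathcal T_aF)(b)=\sum_o\mathbb P(o|b,a)\,F(b^{a,o}).$$
The payoff does not depend on finite prefixes, so $V=\max_a\mathcal T_aV$. An action $a$ is *reliable* at $b$ if $\mathcal T_aV(b)=V(b)$.

Lipschitz constants refer to total variation distance. A supremum of linear functions with coefficients in $[0,1]$, such as $V$, is 1-Lipschitz.

An action $a$ is *silent* on a set of states if $p(\cdot|x,a)$ is the same for all $x$ in the set. Otherwise it is *informative*. We apply these terms to a belief through its support, and to a tuple through its entries. A *silent step* takes $b$ to $b^{a,y}$, where $a$ is silent on $b$ and $y\in Y$ has positive probability. By (1), $b^{a,y}$ is then the image of $b$ under $f(\cdot,a,y)$.

### A. Terminal Payoff

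For $k\le n$, define a traceable POMDP $\mathcal N_k$ on $X^k\cup\{\bot\}$. If $a$ is silent on the tuple $\tau$, one message is drawn from the common law, $f$ is applied to every entry, and the observation is drawn from $G$. If $a$ is informative, the state becomes the sink $\bot$. Transitions into $\bot$ carry a new message that is always delivered.

A pair $(\tau,E)$ with $\tau\in E\subseteq X^k$ is *sustainable* if, in $\mathcal N_k$ started at $\tau$, the following objective has value 1: stay in $E$ forever and visit each of its elements infinitely often.

Let $E_i$ be the $i$th projection of $E$. Define $v_{\tau,E}(x)=\psi(E_i)$ if $x=\tau_i$, and $v_{\tau,E}(x)=0$ if $x$ is not an entry of $\tau$. This is well defined, since equal entries remain equal. Our iteration is
$$L_0(b)=\max_{(\tau,E)\text{ sustainable}}b\cdot v_{\tau,E},\qquad L_{h+1}=\max\Big\{L_0,\ \max_a\mathcal T_aL_h\Big\}.\tag{2}$$

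### B. Convergence

Let $\theta\in(0,1/(4n)]$ be a lower bound on all $G(y|y)$, all nonzero $p(y|x,a)$, and all nonzero $|p(y|x,a)-p(y|x',a)|$. Put
$$K=8n^n\theta^{-4},\qquad\alpha=K^{-n}.$$

**Theorem 2.** *For every $\psi$, every belief $b$ and every $H\ge1$,*
$$0\le V(b)-L_H(b)\le4H^{-\alpha}.$$
*The sustainable pairs are computable. For each such pair and each rational $\epsilon>0$, one can compute a pure policy of $\mathcal N$ that, for every $i$, yields $\mathrm{Inf}(X)=E_i$ from $\tau_i$ with probability at least $1-\epsilon$.*

The proof rests on three lemmas. For a probability vector $w$ and $\tau\in X^k$, let $b_{w,\tau}(x)=\sum_{i:\tau_i=x}w_i$. The first lemma says that reliable silent steps lead either to new information or to a belief where $L_0=V$.

**Lemma 2.** *Fix $k\le n$, a positive probability vector $w$ and $\tau^0\in X^k$. Let $\mathcal C$ be the set of tuples reachable from $\tau^0$ in $\mathcal N_k$ by using, at each tuple $\tau$, silent actions that are reliable at $b_{w,\tau}$. Then at least one of the following holds.*

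1. *For some $\tau\in\mathcal C$, an informative action is reliable at $b_{w,\tau}$.*
2. *Some sustainable pair $(\tau,E)$ with $E\subseteq\mathcal C$ satisfies $\sum_iw_i\psi(E_i)\ge V(b_{w,\tau})$.*

A lost message can destroy the information gained so far, so we cannot measure progress along typical runs. The second lemma starts instead from a belief where the error is largest, and follows one run in which all messages are delivered.

**Lemma 3 (Maximum principle).** *Let $\mathcal W$ be a nonempty family of nonempty subsets of $X$, closed under taking nonempty subsets. Let $\mathcal B$ be the set of beliefs with support in $\mathcal W$. Let $D:\mathcal B\to[0,1]$ be 2-Lipschitz, and let $c\ge0$. Suppose that there are action sets $A(b)$, $b\in\mathcal B$, with the following properties.*

1. *For $a\in A(b)$, all successors $b^{a,o}$ lie in $\mathcal B$, and $D(b)\le c+\mathcal T_aD(b)$.*
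2. *From every $b\in\mathcal B$, some sequence of silent steps with actions from $A(\cdot)$ leads to a belief $b'$ such that $D(b')=0$ or $A(b')$ contains an informative action.*

*Then $\max D\le4c^\alpha$.*

The case $c=0$ yields the third lemma, which makes $L_0$ computable.

**Lemma 4.** *Given a traceable POMDP, a state $x$ and a set $B$ of states, one can decide in exponential time whether visiting $B$ infinitely often has value 1 from $x$. If it does, an $\epsilon$-optimal pure policy is computable for every rational $\epsilon>0$.*

**Remark 1.** Every $L_h$ is 1-Lipschitz. Rounding beliefs to a grid of mesh $\epsilon/H$ therefore changes $L_H$ by $O(\epsilon)$. For a fixed instance, the optimal satisfaction probability can thus be approximated in time polynomial in $1/\epsilon$. The degree is very large, and we make no claim of practical efficiency.

## VI. Undecidable Information Structures

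Write $\mathrm{val}(\varphi)$ for the supremum, over team policies, of the probability of satisfying $\varphi$.

### A. A State That Is Never Identified

**Theorem 3.** *Suppose that $N\ge2$ and some sensor is not revealing. From a coin automaton $\mathcal P$, one can compute a system with the given sensors and a local finite-trace specification $\varphi$ such that $\mathrm{val}(\varphi)=\mathrm{val}(\mathcal P)$.*

The specification simulates $\mathcal P$. Each coin is the parity of the number of visits to the unidentifiable state during a round, and a round with no visit causes rejection. Whatever the readings are, the risk of rejection offsets any knowledge of the coin.

### B. Two Imperfect Sensors

**Theorem 4.** *Suppose that two sensors are imperfect. From a coin automaton $\mathcal P$ and a rational $\epsilon>0$, one can compute a system with the given sensors and a joint finite-trace specification $\varphi$ such that*
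$$\mathrm{val}(\mathcal P)\le\mathrm{val}(\varphi)\le\mathrm{val}(\mathcal P)+\epsilon.$$

With revealing sensors, a round of bounded length is seen in full with probability bounded away from zero. To keep all coins hidden, the rounds must grow. A finite automaton cannot compare their lengths, so we enforce growth through communication.

At the end of each round, agent 2 must announce the inner product of the two agents' data from the previous round. Agent 1 may transmit its data, but more slowly than unobserved data accumulate. Each round must then be longer than the last. The coins are parities of other bits held by agent 2. That agent cannot disclose them, because the specification dictates all of its actions.

## VII. Conclusions

For specifications given by automata, Theorem 1 determines which public sensors make the logically constrained team problem solvable over an unbounded horizon. The answer depends only on which sensor probabilities are zero. For separable specifications, arbitrarily rare exact readings suffice, whereas an arbitrarily accurate sensor with full support on two or more states does not. For joint specifications, any loss on two links is too much.

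The corresponding classification for LTL$_f$ alone remains open. In particular, we do not know whether joint LTL$_f$ specifications are solvable under revealing sensors.

## Appendix A: Proof of Lemma 1

Fix a pure team policy $\pi$. Write $M_t=(M^i_t)_i$, $\bar M_t=(\bar M^i_t)_i$ and $I=(\mathrm{Inf}(Q^i))_i$.

*Ticks.* Almost surely, each $Q^i$ eventually stays in $\mathrm{Inf}(Q^i)$ and visits all of it after any given time. Choose deterministic tick times $t_1<t_2<\cdots$ inductively, so large that each of the following fails with probability at most $2^{-j-1}$ for $j\ge2$:

- after time $t_{j-1}$, every $Q^i$ stays in $\mathrm{Inf}(Q^i)$;
- during $(t_{j-1},t_j]$, every $Q^i$ visits all of $\mathrm{Inf}(Q^i)$.

Then
$$\mathbb P^\pi(M_{t_j}\ne I)\le2^{-j}\qquad(j\ge2).\tag{3}$$

*Marginals.* This step follows [2]. The probability of a common history $c$ and local histories $h^1,\dots,h^N$ has the form $F(c)\prod_iF^i(c,h^i)$. The factor $F^i$ collects the transition and sensor probabilities of agent $i$, and the indicators that its actions agree with $\pi$. The local histories are therefore independent given $C_t$. So are the pairs $(X^i_t,U^i_t)$.

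Let the coordinator tick at the times $t_j$. Given $C_t=c$, let it draw all entries $\Gamma^i(x^i)$ independently from
$$\mathbb P^\pi(U^i_t=\cdot\mid X^i_t=x^i,\ C_t=c),$$
using any law if the condition has probability zero. Under both policies, the law of $U_t$ given $(C_t,X_t)$ is the product of these kernels. By induction on $t$, the triple $(C_t,X_t,U_t)$ has the same law under both. Hence the discounted rewards agree.

*Infinite runs.* We have $\bar M_{t_{j+1}}=M_{t_j}$, so the event $\{M_{t_j}\ne M_{t_{j+1}}\}$ is determined by $X_{t_{j+1}}$. By (3), its probability is at most $2^{1-j}$ under both policies. By the Borel–Cantelli lemma, $M_{t_j}$ is almost surely eventually constant under both, and its limit must be $I$. The law of $I$ is thus the limit of the laws of $M_{t_j}$, which agree. Hence the satisfaction probabilities agree.

For the converse, the actions of a pure coordinator policy are functions of $C_t$. Each agent can compute them, maintain $X^i_t$, and apply $\Gamma^i$. ∎

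## Appendix B: Proof of Lemma 2

Suppose that the first alternative fails. Write $b_\tau=b_{w,\tau}$ and $\Psi(E)=\sum_iw_i\psi(E_i)$. Let $\tau^*$ maximize $V(b_\tau)$ over $\mathcal C$, and call the maximum $v^*$. Call $E\subseteq\mathcal C$ *attainable* if, under some policy of $\mathcal N_k$ started at $\tau^*$, it is the set of tuples visited infinitely often with positive probability.

Fix a pure policy $\pi$ of $\mathcal N$. Run it in $\mathcal N_k$ from $\tau^*$, obtaining tuples $\tau(t)$. Let $\sigma$ be the first time at which its action is not reliable at $b_{\tau(t)}$. All earlier actions are silent, so $\tau(t)\in\mathcal C$ for $t\le\sigma$.

Draw an index $i\sim w$ independently of this run. Up to time $\sigma$, the process $X_t=\tau_i(t)$, with the same actions and observations, is a run of $\mathcal N$ under $\pi$ from $b_{\tau^*}$. There are two cases.

- Suppose that $\sigma<\infty$. Given the tuple history and the observations up to $\sigma$, the state $X_\sigma$ has law $b_{\tau(\sigma)}$. The conditional payoff is at most $\mathcal T_aV(b_{\tau(\sigma)})$ for an unreliable action $a$. This number is strictly less than $v^*$.
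- Suppose that $\sigma=\infty$. The payoff averaged over $i$ is $\Psi(\mathrm{Inf}(\tau))$, and $\mathrm{Inf}(\tau)$ is almost surely attainable.

The bounds in both cases range over a finite set that does not depend on $\pi$. Since the supremum of the payoffs is $v^*$, some attainable $E$ has $\Psi(E)\ge v^*$.

For some policy and some $t_0$, the event that $\mathrm{Inf}(\tau)=E$ and $\tau(t)\in E$ for all $t\ge t_0$ has positive probability. By Lévy's zero–one law, for every $\epsilon\in(0,1)$ its conditional probability exceeds $1-\epsilon$ after some finite history of length at least $t_0$. Here the history includes the tuples. The continuation of the policy, started at the last tuple of that history, achieves the objective for $E$ with probability above $1-\epsilon$.

Since $E$ is finite, one tuple $\tau\in E$ serves for arbitrarily small $\epsilon$. Then $(\tau,E)$ is sustainable and $\Psi(E)\ge v^*\ge V(b_\tau)$. ∎

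## Appendix C: Proof of Lemma 3

The set $\mathcal B$ is compact. Let $\Delta=\max D$ and $e(b)=\Delta-D(b)+c$, so that $e\ge c$. For $a\in A(b)$, property 1 gives
$$\sum_o\mathbb P(o|b,a)\big(\Delta-D(b^{a,o})\big)\le e(b).$$
All terms are nonnegative. Hence
$$e(b^{a,o})\le\frac{2e(b)}{\mathbb P(o|b,a)}.\tag{4}$$

Let $z_0=\Delta$. For $k\ge1$, let $z_k$ be the smaller of $\Delta$ and the minimum of $e$ over beliefs in $\mathcal B$ with at most $k$ support points. Then $z_n\le c$. We claim that
$$z_{k-1}\le\delta^{1-K}z_k+2\delta\qquad\text{for }1\le k\le n\text{ and }0<\delta\le1/2.\tag{5}$$
This is immediate if $z_k=\Delta$, or if a minimizer has fewer than $k$ support points. Otherwise, start from a minimizer $b_{w,\tau}$ with $\tau\in X^k$ and $w$ positive. Put $\Phi(w)=(\prod_iw_i)^{1/k}$. Repeat the following stage as long as $\min_iw_i>\delta$.

*One stage.* Follow a shortest sequence of silent steps given by property 2. It changes $\tau$ but not $w$, so it has fewer than $n^n$ steps. Each of its observations has probability at least $\theta^2$. If it ends with $D=0$, halt.

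Otherwise, take an informative action $a\in A(b_{w,\tau})$. Write $p_i=p(\cdot|\tau_i,a)$ and $\bar p=\sum_iw_ip_i$. Delivery of a message $y$ applies $f(\cdot,a,y)$ to the entries of $\tau$ and changes the weights to $w^y_i=w_ip_i(y)/\bar p(y)$. We choose $y$ as follows.

If the $p_i$ have different supports, choose $y$ in some but not all of them. Its delivery has probability at least $\theta^2\delta$. One weight becomes zero, so this stage is the last.

If the supports agree, every $y$ in the common support is delivered with probability at least $\theta^2$, and
$$\sum_y\bar p(y)\,\Phi(w^y)=\Phi(w)\sum_y\Big(\prod_ip_i(y)\Big)^{1/k}\le(1-\theta^3)\,\Phi(w).\tag{6}$$
To see the inequality, note that the arithmetic mean of $k$ nonnegative numbers exceeds their geometric mean by at least $(\sqrt s-\sqrt{s'})^2/k$, for any two of them $s,s'$. This follows by replacing both with $\sqrt{ss'}$ and applying the AM–GM inequality. The arithmetic means of the numbers $p_i(y)$ sum to one over $y$. For some $y$, two of these numbers differ by at least $\theta$, which gives a gap of at least $\theta^2/(4n)\ge\theta^3$. By (6), we can choose $y$ with $\Phi(w^y)\le(1-\theta^3)\Phi(w)$.

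*Accumulated error.* Since $\min_iw_i\le\Phi(w)\le1$, the number of stages is at most
$$m=\lceil\theta^{-3}\ln(1/\delta)\rceil\le2\theta^{-3}\ln(1/\delta).$$
Each stage has at most $n^n$ steps. Apply (4) to every step, and use $2\theta^{-2}\le\theta^{-3}$ and $\ln(1/\theta)\le1/\theta$. The final belief $b'$ satisfies
$$e(b')\le\theta^{-3n^nm}\,\delta^{-1}z_k\le\delta^{-6n^n\theta^{-4}-1}z_k\le\delta^{1-K}z_k.$$

If we halted with $D(b')=0$, then $z_{k-1}\le\Delta\le e(b')$. Otherwise some weight is at most $\delta$. Move it to another index of positive weight. The resulting belief lies in $\mathcal B$ and has at most $k-1$ support points, and $e$ increases by at most $2\delta$. This proves (5).

*Conclusion.* We obtain $z_{k-1}\le3z_k^{1/K}$. Indeed, take $\delta=z_k^{1/K}$ if this lies in $(0,1/2]$, let $\delta\to0$ if $z_k=0$, and use $z_{k-1}\le1$ otherwise. Iterating gives
$$\Delta\le3^{K/(K-1)}c^{K^{-n}}\le4c^\alpha.\qquad∎$$

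## Appendix D: Proof of Lemma 4

Let $\mathcal W$ be a family of nonempty sets of states. An action is *safe* at $R\in\mathcal W$ if every belief support that can follow $R$ under this action belongs to $\mathcal W$. Call $\mathcal W$ *good* if the following hold.

(i) It is closed under taking nonempty subsets.

(ii) Every $R\in\mathcal W$ has a safe action.

(iii) Whenever $x\in R\in\mathcal W$, some sequence of moves $(x,R)\to(f(x,a,y),f(R,a,y))$ leads to a pair $(x',R')$ such that $x'\in B$ or $R'$ has a safe informative action. Each move must use a safe silent action $a$ and a message $y$ of positive probability.

The value at a belief is 1 exactly when, for every $\epsilon>0$, one policy wins with probability at least $1-\epsilon$ from every state of its support. Let $\mathcal W^*$ be the family of such supports. We show that it is the largest good family.

*The family $\mathcal W^*$ is good.* Property (i) is clear. At a belief of value 1, the reliable actions are exactly the safe ones, which gives (ii).

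For (iii), apply Lemma 2 to a tuple listing $R$, with uniform weights and with $\psi$ the indicator of meeting $B$. All beliefs $b_{w,\tau}$ with $\tau\in\mathcal C$ have value 1. The first alternative gives a safe informative action. The second gives $E_i\cap B\ne\emptyset$ for every $i$, so for every $i$ some tuple of $\mathcal C$ has its $i$th entry in $B$.

*Every good family $\mathcal W$ is contained in $\mathcal W^*$.* Add to the state a flag that is set permanently to 1 when a step is taken from a state in $B$. The resulting POMDP is traceable. Run iteration (2) on it with the terminal payoff
$$L'_0(b)=\max_{R\in\mathcal W}b(R\times\{1\}),$$
and let $L'$ be the increasing limit. Then $L'$ is 1-Lipschitz, and $L'\ge\mathcal T_aL'$ for all $a$.

Apply Lemma 3 to the flagged POMDP with $D=1-L'$ and $c=0$. Use the supports whose projection to $X$ lies in $\mathcal W$, and let $A(b)$ consist of the actions that are safe at this projection. Property 1 holds.

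For property 2, pick an unflagged support point and follow (iii). Unless a safe informative action becomes available, this point reaches $B$, and one more safe silent step sets its flag. The number of unflagged support points has then decreased. Repeating this, we reach either a safe informative action or a belief with $L'_0=1$. Lemma 3 now gives $L'=1$ on all the beliefs considered.

Take the uniform belief on $R\times\{0\}$, where $R\in\mathcal W$, and a finite iterate that exceeds $1-\epsilon/n$ there. It yields a finite decision tree whose leaves name sets in $\mathcal W$. From each state of $R$, with probability at least $1-\epsilon$, the tree takes a step from $B$ and ends in a state of the set that it names. Such a tree can be found by enumeration. For $\epsilon<1$ it takes at least one step.

Concatenate these trees with errors $\epsilon/2,\epsilon/4,\dots$, each time using the tree for the set just named. This computable pure policy visits $B$ infinitely often with probability at least $1-\epsilon$. Hence $R\in\mathcal W^*$.

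*Computation.* Start with all nonempty sets. Repeatedly delete a set that violates (ii) or (iii), together with its supersets. Both conditions are monotone in $\mathcal W$, so no member of $\mathcal W^*$ is deleted. The final family is good, so it equals $\mathcal W^*$. Each test is a search in a graph with at most $n2^n$ vertices. ∎

## Appendix E: Proof of Theorem 2

Given $(\tau,E)$, take a deterministic automaton that waits for the elements of $E$ in cyclic order, and enters a sink on any state outside $E$. The pair is sustainable exactly when completing infinitely many cycles has value 1 in the product with $\mathcal N_k$. Lemma 4 decides this and supplies an $\epsilon$-optimal policy.

Run this policy in $\mathcal N$ from $\tau_i$. The state can be coupled to equal the $i$th entry of the tuple until $\mathcal N_k$ enters $\bot$. Hence $\mathrm{Inf}(X)=E_i$ with probability at least $1-\epsilon$. It follows that $L_0\le V$, and by induction that $L_H\le V$.

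For the rate, put $\bar L=\frac1H\sum_{h<H}L_h$. The iterates increase with $h$, so $L_0\le\bar L\le L_H$. For every action $a$,
$$\mathcal T_a\bar L\le\frac1H\sum_{h<H}L_{h+1}\le\bar L+\frac1H.$$
Thus $D=V-\bar L$ is 2-Lipschitz, takes values in $[0,1]$, and satisfies $D(b)\le1/H+\mathcal T_aD(b)$ whenever $a$ is reliable at $b$.

By Lemma 2, reliable silent steps lead from any belief to one that has a reliable informative action or satisfies $L_0\ge V$. In the latter case $D=0$. Apply Lemma 3 to all beliefs, with $A(b)$ the reliable actions and $c=1/H$. This gives $V-L_H\le D\le4H^{-\alpha}$. ∎

## Appendix F: Proof of Theorem 3

Suppose that the state $s_*$ of agent 1 has no exclusive reading. Let the distribution $\nu$ give mass $\kappa>0$ to $s_*$ and spread the rest uniformly over the other states. Every reading of $s_*$ can be produced by another state. So for a small rational $\kappa$, the posterior probability of $s_*$ is at most $1/2$ after every reading.

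*Construction.* The states $S^1_t$, $t\ge1$, are independent with law $\nu$. All other states are constant. Agent 2 has the actions $\Sigma\cup\{\mathsf{wait},\mathsf{stop}\}$, and every other agent has one action.

The DFA ignores time 0. It divides later times into rounds, each ending when agent 2 plays a letter of $\Sigma$. If $s_*$ does not occur in a completed round, the DFA rejects. Otherwise it advances $\mathcal P$ on the letter played, using as the coin the parity of the number of occurrences. At $\mathsf{stop}$, it accepts if $\mathcal P$ is in an accepting state. This specification is local to agent 1.

*Upper bound.* Fix a pure policy and condition on all readings. The actions are then fixed. The events $\{S^1_t=s_*\}$ are independent, with probabilities $\vartheta_t\le1/2$. For one round, put
$$z=\prod_t(1-2\vartheta_t),\qquad z'=\prod_t(1-\vartheta_t),$$
so that $0\le z\le z'$. The number of occurrences is odd with probability $(1-z)/2\le1/2$. It is even and positive with probability $(1+z)/2-z'\le1/2$.

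The rounds are independent. Hence every sequence of coins is produced, without rejection, with probability at most its probability under fair tosses. The conditional acceptance probability is therefore at most $\mathrm{val}(\mathcal P)$.

*Lower bound.* Agent 2 ignores the readings and plays a fixed word, using rounds of length $\ell$. The same formulas hold with $\vartheta_t=\kappa$. Both coin probabilities tend to $1/2$ as $\ell\to\infty$. ∎

## Appendix G: Proof of Theorem 4

We first record the standard inner product bound.

**Lemma 5.** *Let $\xi,\zeta$ be independent and uniform on $\mathbb F^h$, where $\mathbb F$ is a finite field. Let $W\subseteq\mathbb F^h$, and let $\omega$ be a function on $W$ with at most $M$ values. For every $\mathbb F$-valued function $g$,*
$$\mathbb P\big(\xi\in W,\ g(\omega(\xi),\zeta)=\langle\xi,\zeta\rangle\big)\le\frac{\mathbb P(\xi\in W)}{|\mathbb F|}+\sqrt{M\,|\mathbb F|^{-h}}.$$

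*Proof.* Write the indicator of equality as the average of $\chi(\langle\xi,\zeta\rangle-g)$ over the additive characters $\chi$. The trivial character gives the first term. For a nontrivial $\chi$ and a fiber $W'$ of $\omega$, orthogonality gives
$$\mathbb E_\zeta\Big|\mathbb E_\xi\big[\mathbf 1_{W'}(\xi)\,\chi(\langle\xi,\zeta\rangle)\big]\Big|^2=\mathbb P(\xi\in W')\,|\mathbb F|^{-h}.$$
On $W'$, the factor $\chi(-g)$ depends only on $\zeta$ and has modulus one. So the fiber contributes at most the square root of the right side. Sum over the fibers and apply the Cauchy–Schwarz inequality. ∎

### 1) The system

Let the sensors of agents 1 and 2 be imperfect. For $i=1,2$, choose two local states, named 0 and 1, and a reading that each produces with probability at least $\eta_i\in(0,1)$. For $t\ge1$, let $S^1_t$ and $S^2_t$ be independent fair bits. All other states are constant, and all other agents have one action.

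We realize sensor $i$ as follows. An independent flag is raised with probability $\eta_i$, and the sensor then outputs the chosen reading. Otherwise it uses an independent seed to draw from the remaining part of $Z^i(S^i_t;\cdot)$. A step is *masked* if both flags are raised, which has probability $\eta=\eta_1\eta_2$. The readings at a masked step do not depend on the two bits.

Let $\Lambda=\{0,1,\mathsf{stop}\}\sqcup\Sigma$. Choose integers $r\ge2$, $\ell_0\ge1$ and $m\ge1$ with
$$2^{-r}+2^{2-\ell_0}+\frac{(1-\eta)^{\ell_0}}{\eta}\le\epsilon,\qquad|\Lambda|\Big(1-\frac{\eta^r}2\Big)^m\le\frac12.\tag{7}$$
Let $\mathbb F$ be the field with $2^r$ elements. Agent 1 has action set $\Lambda$, and agent 2 has action set $\mathbb F$.

### 2) The specification

Times $t\ge1$ are divided into *frames*. A frame consists of $m$ *blocks* of $r$ steps each, then a *command step*, then an *answer step*. The bits of each agent in a block encode an element of $\mathbb F$. The action of agent 1 at the command step is the *command* of the frame.

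Round 0 consists of the first $\ell_0$ frames. Each later round ends with the first frame whose command lies in $\Sigma$. Let $\ell_j$ be the number of frames in round $j$.

The *checksum* of a round is the sum, over its blocks, of the product of the two agents' field elements. The *coin* of a round is the parity of the bits $S^2_t$ at its command steps. The rules are as follows.

- Agent 1 plays 0 at all times except the command steps after round 0.
- At the last answer step of round $j\ge1$, agent 2 plays the checksum of round $j-1$. At all other times it plays 0.

The DFA rejects if a rule is broken. At the end of each round $j\ge1$, it advances $\mathcal P$ using the final command and the coin of that round. At $\mathsf{stop}$, it accepts if $\mathcal P$ is in an accepting state.

The DFA is finite. It stores a position in the frame, a counter for round 0, the current block and command, two checksums, one parity and a state of $\mathcal P$.

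### 3) Lower bound

Fix a word $\sigma_1\cdots\sigma_k$. In round $j$, agent 1 transmits its $mr\ell_{j-1}$ block bits from round $j-1$, one per frame, and then plays $\sigma_j$. Agent 2 can then compute the required checksum. After round $k$, agent 1 stops.

No rule is broken. The round lengths are deterministic, so the coins are independent and fair. Hence $\mathrm{val}(\varphi)\ge\mathrm{val}(\mathcal P)$.

### 4) Upper bound

Fix a pure policy. Define a *corrected process* on the same bits, flags and seeds. The agents compute their actions from the policy, but an action that would break a rule is replaced by the required one before it is recorded. The process ends at the first recorded $\mathsf{stop}$. Let $g_j$ be the action that agent 2 computes at the end of round $j$, before correction.

The real and corrected processes agree until a rule is broken. So the real run is accepted only if the corrected process stops with $\mathcal P$ accepting and with every $g_j$ correct. From now on we work in the corrected process.

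Call a completed round $j\ge1$ *short* if $\ell_j\le\ell_{j-1}$. If no round up to $j$ is short, then $\ell_j\ge\ell_0+j$. Acceptance therefore implies one of three events.

- $\mathcal E_1$: some round is short, and $g_j$ is correct for the first short round $j$.
- $\mathcal E_2$: some round $j\ge1$ begins, and none of the next $\ell_0+j$ command steps is masked.
- $\mathcal E_3$: every completed round $j\ge1$ has a masked command step, and the process stops with $\mathcal P$ accepting.

*Bound on $\mathcal E_1$.* Fix $j\ge1$, a frame index $s$, and a length $\ell\ge\ell_0+j-1$. Let $F_{j,s}$ be the event that round $j-1$ begins at frame $s$. It is determined by the earlier frames. Let $F_{j,s,\ell}\subseteq F_{j,s}$ be the event that, in addition, $\ell_{j-1}=\ell$ and $j$ is the first short round.

Consider the blocks in frames $s,\dots,s+\ell-1$ whose steps are all masked. Their number $h$ is binomial with parameters $m\ell$ and $\eta^r$, and is independent of $F_{j,s}$. Let $\xi,\zeta\in\mathbb F^h$ be the contents of these blocks for agents 1 and 2. Let $\mathcal G$ be generated by all flags, all seeds and all other bits. Given $\mathcal G$, the vectors $\xi,\zeta$ are independent and uniform, and all readings are fixed.

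Condition on $\mathcal G$, and suppose that $F_{j,s}$ holds. Before the final answer step of round $j$, every recorded checksum concerns frames before $s$. Agent 1 therefore receives nothing that depends on $\zeta$. Its commands through round $j$ are functions of $\xi$ alone. In particular, $F_{j,s,\ell}$ has the form $\{\xi\in W\}$.

On this event, rounds $j-1$ and $j$ contain at most $2\ell$ commands. Pad them with zeros to a word $\omega(\xi)\in\Lambda^{2\ell}$. The action $g_j$ is a function of $(\omega(\xi),\zeta)$. The required checksum is $\langle\xi,\zeta\rangle$ plus a constant. Lemma 5 and $r\ge2$ give
$$\mathbb P(F_{j,s,\ell},\ g_j\text{ correct}\mid\mathcal G)\le2^{-r}\,\mathbb P(F_{j,s,\ell}\mid\mathcal G)+\mathbf 1_{F_{j,s}}\,|\Lambda|^\ell\,2^{-h}.$$
We have $\mathbb E\,2^{-h}=(1-\eta^r/2)^{m\ell}$. By (7), the last term has expectation at most $2^{-\ell}\,\mathbb P(F_{j,s})$.

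The events $F_{j,s,\ell}$ are disjoint over all triples. For each $j$, the events $F_{j,s}$ are disjoint over $s$. Hence
$$\mathbb P(\mathcal E_1)\le2^{-r}+\sum_{j\ge1}\ \sum_{\ell\ge\ell_0+j-1}2^{-\ell}=2^{-r}+2^{2-\ell_0}.$$

*Bound on $\mathcal E_2$.* The beginning of a round is determined by the earlier frames, and later flags are independent of those frames. Hence
$$\mathbb P(\mathcal E_2)\le\sum_{j\ge1}(1-\eta)^{\ell_0+j}\le\frac{(1-\eta)^{\ell_0}}{\eta}.$$

*Bound on $\mathcal E_3$.* Condition on everything except the bits $S^2_t$ at masked command steps. These bits affect no reading and no checksum, and so they affect no recorded action. The rounds and the word played are therefore fixed. If every completed round $j\ge1$ contains such a bit, the coins are independent and fair. Thus $\mathbb P(\mathcal E_3)\le\mathrm{val}(\mathcal P)$.

By (7), the three bounds add up to at most $\mathrm{val}(\mathcal P)+\epsilon$. Averaging extends the bound to mixed policies. ∎

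## Appendix H: Proof of Theorem 1

*Negative cases.* If some sensor is not revealing, use Theorem 3. Its specification is local, so it applies to both (a) and (b). If two sensors are imperfect, use Theorem 4 with error $\epsilon/3$. In either case, Fact 1 with parameter $\epsilon/3$ gives the stated undecidability.

An algorithm for (P) would decide this gap for $\epsilon=1/8$. Use the single constraint that $\varphi$ has probability at least $3/4$, and accuracy $1/8$. If $\mathrm{val}(\varphi)>7/8$, the algorithm must return a policy. If $\mathrm{val}(\varphi)<1/8$, it must report infeasibility.

*Positive case of (a).* We work in the coordinator POMDP. There, each specification criterion $j$ is the expectation of $\psi_j(\mathrm{Inf}(X))$ for a $\{0,1\}$-valued function $\psi_j$. Choose $H_0$ with $\beta^{H_0}\le\epsilon/3$ for all discount factors, and choose $H$ with $4H^{-\alpha}\le\epsilon/3$.

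A *plan* is a decision tree whose leaves have depths between $H_0$ and $H_0+H$ and name sustainable pairs. Sustainability does not depend on the payoff. By Theorem 2, the finitely many plans can be listed.

Give each plan a rational *certified value* $\underline{\mathcal R}_j$ for every criterion:

- for a reward, it is the expected contribution of the first $H_0$ steps;
- for a specification, it is the expectation of $v_{\tau,E}(x)$ computed with $\psi_j$, where $(\tau,E)$ is the pair named and $x$ is the state at the leaf.

To execute a plan, follow the tree and then use the policy of Theorem 2 for the named pair, with error $\epsilon/3$. By Lemma 1, this is a computable pure team policy. It satisfies
$$\mathcal R_j\ge\underline{\mathcal R}_j-\epsilon/3\qquad\text{for all }j.\tag{8}$$

Let $\mu$ be any mixed team policy, and let $\lambda$ be a probability vector on $\{0,\dots,J\}$. Let $V$ and $L_H$ correspond to $\psi=\sum_j\lambda_j\psi_j$, where the sum runs over the specification criteria. By Lemma 1, $\sum_j\lambda_j\mathcal R_j(\mu)$ is at most the coordinator's optimal value for the same weighted sum. That value is at most
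$$\max_\pi\ \mathbb E^\pi\big[\text{weighted reward of the first }H_0\text{ steps}+V(b_{H_0})\big]+\epsilon/3,$$
where $b_{H_0}$ is the belief at time $H_0$. Replacing $V$ by $L_H$ costs at most $\epsilon/3$, by Theorem 2. Since $v_{\tau,E}$ is linear in $\psi$, we obtain
$$\sum_j\lambda_j\mathcal R_j(\mu)\le\max_{\text{plans}}\ \sum_j\lambda_j\underline{\mathcal R}_j+2\epsilon/3.$$
This holds for every $\lambda$. By the minimax theorem, some mixture of plans has $\underline{\mathcal R}_j\ge\mathcal R_j(\mu)-2\epsilon/3$ for all $j$ simultaneously.

Now solve the finite linear program that maximizes $\underline{\mathcal R}_0$ over mixtures of plans, subject to $\underline{\mathcal R}_j\ge\rho_j-2\epsilon/3$ for $j\ge1$. If it is infeasible, so is (P). Otherwise its value is at least $\mathcal R^*-2\epsilon/3$. By (8), executing its solution meets the required guarantees.

*Positive case of (b).* Let $Z^1$ be revealing and let $Z^2,\dots,Z^N$ be perfect. Move the local states of agents $2,\dots,N$ into the shared state. Their readings determine these states. Conversely, the readings can be generated from the states with shared randomness. The achievable values of the criteria are therefore unchanged, and pure policies of the new system are pure policies of the original one.

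In the new system every joint specification is local to agent 1, so part (a) applies. ∎
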